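# The Price of In-Degree and Hidden Variables in Combinatorial Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For combinatorial causal bandits on linear models with $n$ observed variables and in-degree $D$, Feng and Chen proved regret bounds $\tilde O(n\sqrt{DT})$ and $\tilde O(n^2\sqrt{DT})$. We study how far these bounds can be improved. Let the intervention budget $K$ exceed a constant, let $D\ge 2K$, and let $T$ be at least a fixed polynomial in $n$. We show that the minimax regret on Markovian linear models with values in $[0,1]$ is
$$\tilde\Theta\Big(\sqrt{\big(DK+n\min\{K,\sqrt D\}\big)\,T}\Big).$$
On large sparse graphs this is $D^{1/4}\sqrt{nT}$. For binary Markovian models our bounds agree within a factor $\tilde O(K^{1/12})$, and within logarithms when $D\ge K^2$. With hidden variables, the regret is $\tilde\Omega(\sqrt{nKT})$ already at $D=2K$. Hidden variables therefore make the problem polynomially harder, even those that Feng and Chen's transformation removes.

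## 1 Introduction

Causal bandits were proposed by Lattimore, Lattimore, and Reid (2016). An agent repeatedly intervenes on a causal model whose graph is known, observes the variables, and is paid the value of a target $Y$. In the combinatorial causal bandit (CCB) problem of Feng and Chen (2023), an action sets up to $K$ variables at once.

For binary linear models (BLMs), Feng and Chen obtain regret $O(n\sqrt{DT}\log T)$ when parents vary naturally, and $O(n^2\sqrt{DT}\log T)$ without that assumption. The second bound extends to linear models (LMs) with values in $[0,1]$. They handle hidden variables by passing to a Markovian model with the same rewards and parent–child conditional probabilities, and their bounds do not change. They prove no regret lower bound. This leaves two questions. What does in-degree cost? Are hidden variables free?

Both answers depend on a particular feature of CCB: every observed variable other than $Y$ can be intervened on. An instance is hard when noise masks the parameters that matter. But a noisy and influential observed variable is itself worth an intervention, so a good action removes it. Without hidden variables, the masking noise must be assembled from many weak variables, and the in-degree limits how many parameters they can mask.

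Our bounds on $R(T)^2/T$ for $2K\le D\le K^2$ are as follows, with logarithms omitted.

| Model class | Lower bound | Upper bound |
|---|---|---|
| Markovian LM | $DK+n\sqrt D$ | $DK+n\sqrt D$ |
| Markovian BLM | $DK+n(D^2/K)^{1/3}$ | $DK+n\sqrt D$ |
| BLM with hidden variables | $nK$ | not studied here |

For comparison, the bounds of Feng and Chen give $n^2D$ and $n^4D$ on this scale.

The contributions are (a) the minimax regret of Markovian LMs in all of $n,D,K,T$, (b) nearly matching bounds for Markovian BLMs, and (c) a separation by a factor $\tilde\Omega(K^{1/4})$ between BLMs with and without hidden variables.

## 2 Related Works

**Causal Bandits.** The closest work is Feng and Chen (2023). Xiong and Chen (2023) study pure exploration in their model. Feng, Xiong, and Chen (2025) treat unknown graphs and prove an exponential lower bound for unrestricted binary models. Varıcı et al. (2023), Yan et al. (2024), and Yan and Tajer (2024) give upper and lower bounds for structural equation models with soft interventions. Their bounds grow exponentially with depth and concern a different action space. We know of no earlier lower bound for linear CCB that relates size, in-degree and budget.

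**Linear Bandits.** Hypercube lower bounds and phased elimination with optimal designs are standard (Lattimore and Szepesvári 2020). Our instances are disjoint unions of hypercubes. These need a further argument, because estimating the value of one part can be easier than optimizing within it. Maiti, Xu, and Jamieson (2026) exploit this for Euclidean balls, and arXiv:2612.11476 studies optimal-value estimation. We adapt the moment-matching method for $\ell_1$ norms (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011) to adaptive sampling.

**Other Techniques.** Our random walk is the live-edge representation of Kempe, Kleinberg, and Tardos (2003). The noise gadgets use Wright–Fisher processes (Ewens 2004). The pilot step of our algorithm follows the elimination idea of Jiang et al. (2017).

## 3 Model and Preliminaries

A *Markovian LM* is given by a directed acyclic graph on $n$ nodes, including a target $Y$ without children. Given its parents, node $u$ draws a value $X_u\in[0,1]$ with mean $\theta_{0,u}+\sum_{v\in Pa(u)}\theta_{v,u}X_v$. The coefficients are nonnegative and sum to at most $1$. The noise distribution may depend on the parents, as it must for binary variables. A *BLM* is an LM with values in $\{0,1\}$. The bias $\theta_{0,u}$ replaces Feng and Chen's constant node and is not counted in the in-degree.

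In a *BLM with hidden variables*, some nodes can be neither observed nor intervened on. We keep Feng and Chen's restriction that no hidden node has hidden paths to both an observed node and one of its observed descendants. As in their paper, $n$ and $D$ then refer to the transformed graph $G'$. It has an edge between observed nodes whenever a directed path with hidden interior joins them.

The agent knows the graph. In each round it sets at most $K$ observed nodes $S\not\ni Y$ to $1$ and sees all observed values. Write $\ell(S)=1-\mathbb E[Y\mid do(S)]$. The *gap* of $S$ is $\ell(S)-\min_{S'}\ell(S')$, and the regret is the expected sum of gaps over $T$ rounds. Let $R_{\rm LM}$, $R_{\rm BLM}$ and $R_{\rm hid}$ be the minimax regrets of the three classes, on the worst graph with $n$ observed nodes and in-degree at most $D$. If $D\le K$ they vanish, because the agent can set every parent of $Y$.

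Put $Z_u=1-X_u$, $P(u,v)=\theta_{v,u}$ and $k(u)=1-\theta_{0,u}-\sum_v\theta_{v,u}$. We say that $u$ *reads* $v$ with weight $P(u,v)$. Under $do(S)$ we have $Z=0$ on $S$, and elsewhere
$$Z_u=p_u+\varepsilon_u,\qquad p_u=k(u)+\sum_vP(u,v)Z_v .$$
The $\varepsilon_u$ are martingale differences in topological order.

Consider a *walk* that moves from $u$ to a parent $v$ with probability $P(u,v)$, *fails* with probability $k(u)$, and otherwise stops. Let $G_S(v,u)$ be the probability that the walk from $v$ reaches $u$ by a path disjoint from $S$. Define
$$q_S=G_S(Y,\cdot),\qquad h_S=G_Sk=\mathbb E[Z\mid do(S)],\qquad \nu_S(u)=\mathbb E\varepsilon_u^2\le h_S(u).$$
We omit the subscript when $S=\emptyset$. Since $\ell(S)=h_S(Y)$ is the probability of failing without meeting $S$,
$$\ell(S)-\ell(S\cup\{u\})=q_S(u)h_S(u),\qquad \ell(\emptyset)-\ell(S)\le\sum_{v\in S}q(v)h(v).\tag{1}$$
We call $q(v)h(v)$ the *gain* of $v$. The inequality is a union bound, and it is an equality if no directed path joins two nodes of $S$.

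Every vector $z$ that vanishes on $S$ satisfies $z-h_S=G_S(z-k-Pz)$. For a second parameter $(k',P')$, put $b_u=((k-k')(u),(P-P')(u,\cdot))$ and $x_S=(1,h_S)$. Then
$$Z-h_S=G_S\varepsilon,\qquad h_S-h'_S=\sum_uG'_S(\cdot,u)\,\langle b_u,x_S\rangle .\tag{2}$$

## 4 Lower Bounds for Linear CCB

### 4.1 A Lower Bound for Unions of Hypercubes

Consider models indexed by $\beta\in\mathbb R^{J\times m}$ with $\|\beta\|_\infty\le1/Q$. The model with $\beta=0$ is the *baseline*. We call this a *$(J,m,I,Q)$-family* if $n,J,m\le Q$, $1\le I\le Q$, and the following hold.

- **(H1)** Under each action, the law of one round has density $\prod_u(1+\langle\beta,\xi_u\rangle)$ with respect to the baseline. There are at most $n$ factors, and $\|\xi_u\|_1\le Q/2$.
- **(H2)** The optimal actions of the baseline, called *regular*, split into classes $\mathcal A_1,\dots,\mathcal A_J$. All other actions have baseline gap at least $1/Q$.
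- **(H3)** A map $\chi$ sends each $\mathcal A_j$ onto $\{-1,0,1\}^m$, and $|\ell_\beta(S)-\ell_0(S)-\langle\chi(S),\beta_j\rangle|\le Q\|\beta\|_\infty^2$ for $S\in\mathcal A_j$.
- **(H4)** The baseline Fisher information $\mathbb E(\sum_u\xi_{u,j,i})^2$ is at most $I$ on $\mathcal A_j$, and at most $I/J$ on the other regular actions.

**Lemma 1 (Unions of Hypercubes).** *There is an absolute constant $C$ such that, if $J\ge10$, $m\ge C$ and $T\ge Q^C$, then every algorithm has regret $\Omega(m\sqrt{JT/I}/\log m)$ on some member of the family.*

The proof is in Appendix A.1.

### 4.2 Constructing the Hard Instances

The construction has four variants: *star*, *hidden*, *binary* and *continuous*. The first three are BLMs, and the last two assume $D\le K^2$. In each variant, *lanes* offer the choices. A *track* supplies the noise, except in the star variant, where $Y$ does.

Reading a set means spreading the weight evenly over it. Unless stated otherwise, a node without parents has $Z=1$. Fix a small absolute constant $c$, and put
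$$m=\lfloor cK\rfloor,\qquad J_0=\lfloor D/(32m)\rfloor,\qquad J=NJ_0,$$
where $N=1$ in the star variant and $N=\lfloor n/D\rfloor$ otherwise.

**Step 1: the skeleton.** There are $2m$ lanes. Lane $l$ is the sequence $A_{1,l},B_{1,l},\dots,A_{J,l},B_{J,l}$, in which each node reads the next with weight $1$. Nodes with first index $j$ form *stage* $j$. The stages are divided into $N$ *modules* of $J_0$ consecutive stages.

The target has bias $1/8$. It reads each $A_{1,l}$, and each of several parentless *dummies*, with weight $1/(2K)$. It reads the top level of the track with weight $1/4$. The track consists of $N$ *segments* in series, and segment $b$ contains the *readers* of module $b$.

- *Star.* There is no track, and the only reader is $Y$.
- *Hidden.* Let $w=\lfloor cK\rfloor$ and $\eta=w/(2K)$. A segment has one level of $2w$ nodes, all copying a hidden node $U$, and a *gate* of $w$ *heavy* and $2w$ *light* nodes. The only reader is $U$. It reads the light nodes with weight $\eta$ and the heavy nodes with weight $1-\eta$. Gate nodes read the top level of the next segment with weight $1$.
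- *Binary.* Let $w=\lfloor c(DK)^{1/3}\rfloor$, $L=\lfloor w^2/(8K)\rfloor$ and $a=4/w$. A segment has levels $L,\dots,1$ of $2w$ nodes each, followed by a gate as above. Level $t$ reads the light nodes, the heavy nodes and level $t-1$ with weights $a$, $a$ and $1-2a$. Level $0$ means the heavy nodes. The readers are the nodes of levels $t>L/2$. Let $\eta\in[a,aL]$ be the probability that the walk crosses a segment through a light node. Then $\eta\le w/(2K)$.
- *Continuous.* Let $w=\lfloor c\sqrt D\rfloor$ and $\eta=w/K$. A segment has $w$ levels of $w$ readers. After the last segment comes a *generator* with $w+1$ levels of $w$ nodes. Each level reads the next with weight $1$. The parentless generator nodes independently have $Z=1/2$ with probability $2\eta$, and $Z=0$ otherwise. Every other generator node copies a uniformly random parent. Let $M$ be the average of $Z$ on the generator's top level.

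There are $K-2m-w$ dummies in the two gated variants and $K-2m$ in the others.

**Step 2: twins and weak edges.** Call the lane nodes and heavy nodes *special*. Each special node $v$ gets a *twin* $v'$, which always has the same parents and weights as $v$. Let $\delta$ be a sufficiently high inverse power of $n$. Add the following edges with weight $\delta$ each, scaling down the old weights to make room.

1. Each $B_{j,l}$ reads every $A_{j+1,l'}$.
2. In the gated variants, the $B$-nodes in the last stage of module $b$ read every heavy node of segment $b+1$.
3. Each reader reads every lane node of its module, and their twins.

In the continuous variant, each $A_{j,l}$ also reads the generator's top level with total weight $\delta$, and the lane nodes and twins are noiseless. In the other variants, every node is replaced by a fair coin with probability $\delta^2$.

**Step 3: ties.** Step 2 multiplies the gain of each special node by a factor close to $1$. For each special $v$, move a fraction of the weight of the skeleton edges that read $v$ over to $v'$, until all these factors equal the smallest one. Such a move changes no $h$, and no $q$ except $q(v)$ and $q(v')$. So the moves do not interfere with each other.

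**Step 4: the perturbation.** Define
$$g_{j,l}=Z_{A'_{j,l}}-Z_{A_{j,l}}+\kappa\,(Z_{B'_{j,l}}-Z_{B_{j,l}}),\qquad f_{j,i}=g_{j,2i}-g_{j,2i-1}.$$
In the continuous variant let $\kappa=1-\delta$ and $\mu_j=\delta\eta$. Otherwise let $\kappa=0$ and $\mu_j=h(A_{j,1})$. Put $\Gamma_j=\mu_j\sum_u q(u)$, summing over the readers of the module that contains stage $j$.

A reader with baseline conditional mean $p$ is given the conditional mean
$$p+\sum_{j,i}\beta_{j,i}f_{j,i}/\Gamma_j,$$
where $j$ ranges over its module. The coefficients of each $f_{j,i}$ sum to zero, so the weights remain valid for small $\beta$. In the continuous variant, the reader equals $p$ if all $f_{j,i}$ of its module vanish. Otherwise it takes the two values $p\pm\frac12p(1-p)$, with the probabilities that give the required mean.

For small $c$ and large $K$, a module uses at most $D/4+O(cD)$ nodes. The model thus has at most $n$ observed nodes, and all in-degrees in $G'$ are at most $D$. We pad with isolated nodes. The children of a hidden node lie in one level, so the restriction on hidden variables holds.

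**Lemma 2 (Hard Families).** *Each variant is a $(J,m,I,n^{O(1)})$-family. One can take $I=O(1)$ in the star and hidden variants, $I=O(K^2/w^2)$ in the binary variant, and $I=O(K/w)$ in the continuous variant.*

The proof is in Appendix A.2.

**Theorem 1 (Regret Lower Bounds).** *There is an absolute constant $C$ such that, for $K\ge C$, $2K\le D<n$ and $T\ge n^C$,*
$$R_{\rm LM}=\Omega\Big(\sqrt{(DK+n\min\{K,\sqrt D\})\,T}\,\big/\log K\Big),$$
$$R_{\rm BLM}=\Omega\Big(\sqrt{(DK+n\min\{K,(D^2/K)^{1/3}\})\,T}\,\big/\log K\Big),$$
$$R_{\rm hid}=\Omega\big(\sqrt{nKT}/\log K\big).$$

*Proof.* We have $J\ge10$. Also $m^2J=\Omega(DK)$ in the star variant and $m^2J=\Omega(nK)$ in the others. Apply Lemmas 1 and 2. If $D>K^2$, build the binary and continuous variants with in-degree $K^2$. ∎

**Remarks.** The exponent of $D$ comes from the following balance. A track of width $w$ is left alone only if its mean is $O(w/K)$. It then needs about $w^2$ nodes to produce variance $w/K$. These nodes can mask $D$ lane nodes, so they are affordable when $w^2\le D$.

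In the three BLM variants every configuration has positive probability. They therefore satisfy Assumptions 1–3 of Feng and Chen, with a constant $\zeta>0$ that depends on $n$ but not on $T$.

## 5 Algorithm for Markovian Linear CCB

The analysis rests on two lemmas, proved in Appendix B.1. The first says that a good action leaves no node with a large gain.

**Lemma 3 (Exchange).** *If $S$ has gap at most $1/K$, then $q_S(u)h_S(u)\le2/K$ for all $u\ne Y$.*

The second says that frequently visited nodes then carry little noise in total, however many of them there are.

**Lemma 4 (Noise at Frequently Visited Nodes).** *If $S$ has gap at most $1/K$ and $0<\rho\le1$, then for every node $v$,*
$$\sum_{u\ne Y:\ q(u)\ge\rho}G_S(v,u)\,q_S(u)\,\nu_S(u)=O\Big(\frac{\log^2(2K)}{K\rho}\Big).$$

We estimate the effect of rarely visited nodes by separate regressions on their parents, with total variance $O(nD\rho/K)$. For the other nodes we use one regression along each path of the walk, with variance $\tilde O(n/(K\rho))$ by Lemma 4. The choice $\rho=D^{-1/2}$ balances the two. Let
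$$V=C\Big(D+\frac nK\min\{K,\sqrt D\}\log^4T\Big).$$

**Algorithm 1: LM-Elim** (subroutines in Appendices B.2 and B.3)

1. Play $\emptyset$ and every singleton $\lceil CT^{2/5}\log T\rceil$ times. Form a set $\mathcal C_0$ of candidate parameters.
2. Fix any candidate, and let $\mathcal A$ contain the actions with gap at most $1/(2K)$ under it.
3. For $\Delta=T^{-1/5},\ T^{-1/5}/2,\ T^{-1/5}/4,\dots$:
   - Run the pilot step on $\mathcal A$ to obtain $(\hat k,\hat P)\in\mathcal C_0$.
   - Compute a distribution $\pi$ on $\mathcal A$ and coefficients $c_u(S,S')$.
   - Play $\lceil CVK\log T/\Delta^2\rceil$ independent actions $S'\sim\pi$. In each round record $W_S=\sum_uc_u(S,S')(Z-\hat k-\hat PZ)(u)$ for all $S\in\mathcal A$.
   - Let $\tilde\ell(S)$ be $\hat\ell(S)$ plus the median-of-means estimate of $\mathbb EW_S$. Remove every $S$ with $\tilde\ell(S)>\min_{\mathcal A}\tilde\ell+2\Delta$.

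**Theorem 2 (Regret Bound of LM-Elim).** *There is an absolute constant $C$ such that, for $K<D<n$ and $T\ge n^C$, the regret of LM-Elim on every Markovian LM is*
$$O\Big(\sqrt{(DK+n\min\{K,\sqrt D\})\,T}\ \log^{5/2}T\Big).$$

The proof is in Appendix B.4.

**Remarks.** Theorems 1 and 2 determine $R_{\rm LM}$ up to logarithms. If $D\le K^2$ and $n\ge K\sqrt D$, the coefficient of $\sqrt T$ is $\sqrt{n\sqrt D}$. This is the square root of the coefficient in Feng and Chen's Theorem 2.

For BLMs, take $D=2K$, $n\ge K^{3/2}$, and $T$ polynomial in $n$. Every Markovian BLM with graph $G'$ can be learned with regret $\tilde O(K^{1/4}\sqrt{nT})$. Yet some models with hidden variables that transform into such BLMs force regret $\tilde\Omega(\sqrt{KnT})$. The transformation preserves conditional means but discards the correlation between the noises of siblings, and that correlation changes the minimax regret. On large graphs, regret of order $\sqrt{nKT}$ appears at in-degree $2K$ with hidden variables, and only at in-degree about $K^2$ without them.

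## 6 Conclusion and Future Work

On large sparse Markovian linear models, the minimax regret of CCB grows as the fourth root of the in-degree. Hidden variables raise it by a polynomial factor.

For Markovian BLMs with $D<K^2$, our bounds still differ by a factor of up to $(K^2/D)^{1/12}$, besides logarithms. Our polynomial threshold on $T$ is large and has not been optimized. LM-Elim is also not computationally efficient.

# Appendix

## A Proofs for the Lower Bounds (Section 4)

### A.1 Proof of Lemma 1

Let $r$ be the smallest even integer with $r\ge\log_2m+5$. Put $H=10IT/J$ and $\tau=(2rH)^{-1/2}$. All parameters below have size at most $2r\tau\le Q^{O(1)}T^{-1/2}$.

**Step 1: two priors.** Let $\mathsf m_0,\mathsf m_1$ be the laws of $\tau(\mathrm{Bin}(r,\frac12)-r/2)$ conditioned on the two parities of the binomial. For any function $F$, the difference $\int F\,d(\mathsf m_1-\mathsf m_0)$ is $\pm2^{1-r}$ times the centered $r$-th finite difference of $F$ with step $\tau$.

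On $\tau\mathbb Z$, the second difference of $|z|$ is $2\tau$ at zero and vanishes elsewhere. With a suitable labeling,
$$\int|z|\,d(\mathsf m_1-\mathsf m_0)=2^{2-r}\tau\binom{r-2}{r/2-1}\ge d:=\frac\tau{\sqrt{2r}} .$$
Both laws have second moment $r\tau^2/4$. Let $\Pi_0,\Pi_1$ be their $m$-fold products, each conditioned on the $\ell_1$ norm being within $md/4$ of its mean. By Chebyshev's inequality, each conditioning removes mass at most $8r^2/m\le1/16$. Every norm in the support of $\Pi_1$ exceeds every norm in the support of $\Pi_0$ by at least $md/2$.

**Step 2: the priors are hard to distinguish.** Set $\iota_j(S)=2I$ on $\mathcal A_j$, $2I/J$ on the other regular actions, and $Q^4$ elsewhere. Let $\mathcal E_j$ be the event $\sum_t\iota_j(S_t)\le H$.

Fix all coordinates of $\beta$ except $z=\beta_{j,i}$. Let $\Lambda_t(z)$ be the likelihood ratio of round $t$ against $z=0$. It is a polynomial in $z$ with conditional mean $1$, also for complex $z$. By (H1), for $|z|\le2r\tau$,
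$$\Lambda_t(z)-1=z\Big(\sum_u\xi_{u,j,i}+O(Q^{O(1)}T^{-1/2})\Big).$$
The reference law has density $1+O(Q^{O(1)}T^{-1/2})$ with respect to the baseline. So (H4) gives $\mathbb E[|\Lambda_t(z)|^2\mid\text{past},S_t]\le e^{|z|^2\iota_j(S_t)}$.

The probability of $\mathcal E_j$ is the polynomial $F(z)=\mathbb E[\mathbf 1_{\mathcal E_j}\prod_t\Lambda_t(z)]$. The product $\prod_t|\Lambda_t|^2e^{-|z|^2\iota_j(S_t)}$ is a supermartingale, so Cauchy–Schwarz gives $|F(z)|\le e^{|z|^2H/2}$. For $|z|\le3r\tau/2$ this is at most $e^{9r/16}\le2^r$.

Cauchy's estimate with radius $r\tau$, together with $r!\le2(r/2)^r$, gives $|F^{(r)}|\le2\tau^{-r}$ on $[-r\tau/2,r\tau/2]$. Switching one coordinate from $\mathsf m_0$ to $\mathsf m_1$ therefore changes $\Pr(\mathcal E_j)$ by at most $2^{2-r}$. Switching row $j$ from $\Pi_0$ to $\Pi_1$ changes it by at most $m2^{2-r}+2/16\le1/4$.

**Step 3: regret.** Draw all rows independently from $\Pi_0$. By (H1) and (H2), irregular actions have gap at least $1/(2Q)$. If the algorithm plays them at least $T/Q^5$ times in expectation, its regret is at least $T/(2Q^6)$, which suffices.

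Otherwise $\sum_j\mathbb E\sum_t\iota_j(S_t)\le5IT$, so $\Pr(\mathcal E_j)\ge1/2$ for some $j$. Now draw row $j$ from $\Pi_1$ instead. Then $\Pr(\mathcal E_j)\ge1/4$. On $\mathcal E_j$, at most $5T/J\le T/2$ rounds use $\mathcal A_j$. By (H2) and (H3), every action outside $\mathcal A_j$ has gap at least $md/4$. The regret is at least
$$\frac{Tmd}{32}=\frac{Tm}{64r\sqrt H}=\Omega\Big(\frac{m\sqrt{JT/I}}{\log m}\Big).\qquad∎$$

### A.2 Proof of Lemma 2

Write $O^*(x)$ for a quantity bounded by $n^{C}x$, where $C$ is absolute and independent of $\delta$. Special nodes have skeleton gain at least $n^{-O(1)}$. Hence Steps 2 and 3 change all weights, gains and losses by $O^*(\delta)$. We reveal hidden values to the agent, which can only help it.

**Condition (H1).** The factors correspond to the readers that are not intervened on. For a reader with baseline conditional mean $p$,
$$\xi_{u,j,i}=\frac{f_{j,i}(Z_u-p)}{\Gamma_j\,p(1-p)}\quad\text{(BLM variants)},\qquad \xi_{u,j,i}=\pm\frac{2f_{j,i}}{\Gamma_j\,p(1-p)}\quad\text{(continuous)},$$
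with $\xi_{u,j,i}=0$ when $f_{j,i}=0$. The reader has weight at least $\delta$ on each lane node $v$ of its module and on $v'$. So $|Z_{v'}-Z_v|\le\min\{p,1-p\}/\delta$, which gives
$$|f_{j,i}|=O\big(p(1-p)/\delta\big).\tag{3}$$
This proves (H1). The $\xi_u$ are martingale differences, so Fisher information adds over readers.

**Optimal actions of the skeleton.** We claim that these consist of all dummies, one node from each lane and, in the gated variants, all heavy nodes of one gate. We also claim that all other actions have gap at least $n^{-O(1)}$.

Each lane or dummy that is met contributes $1/(2K)$. This settles the star variant. It also settles the continuous variant, where every track node has gain $\eta/(4w)=1/(4K)$.

In a gated variant, suppose that an action contains $x_b$ heavy nodes of segment $b$ and $y$ other track nodes. Put $x=\sum_bx_b$ and $e=(x+y-w)_+$. Let $\psi$ be the probability that a walk entering the track avoids the action. The walk's choices in different segments are independent. Given the levels and gate parts that it visits, its node in each is uniform. Hence
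$$\psi\ge\Big(1-\frac y{2w}\Big)_+\prod_b\Big(1-\frac{(1-\eta)x_b}w\Big).$$
The heavy nodes of one gate give $\psi=\eta$. For other choices there are two cases.

- If $x<w$, put $t=1-x/w\ge1/w$. Since $\eta\le1/4$, the product is at least $\eta(1+3t)$. Since $y\le e+tw$, we get $\psi\ge\eta(1+t-2e/w)$.
- If $w\le x\le2w$, concavity of the logarithm shows that the product is smallest when one gate is filled first. So $\psi\ge\eta(1-e/w)$, and this is trivial for $x>2w$. If $e=0$ and several gates are used, then $\psi\ge\eta+((1-\eta)/w)^2$.

An action with $e\ge1$ misses at least $e$ lanes or dummies. It loses at least $e/(2K)$ there and gains at most $\eta e/(2w)\le e/(4K)$ on the track. The claim follows.

**Condition (H2).** Since $\delta$ is small, actions that are suboptimal in the skeleton keep a gap of $n^{-O(1)}$. By Step 3, all optimal actions of the skeleton have the same sum of gains.

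Let $\mathcal A_j$ consist of those whose lane nodes all lie in stage $j$ and whose gate, if any, belongs to the module of stage $j$. No directed path joins two nodes of such an action, so equality holds in (1).

Any other optimal action of the skeleton contains lane nodes from two stages, or a lane node and a gate from different modules. Using one weak edge, the walk can visit two of its nodes and then fail. It uses an edge of type 1 in the first case. In the second case it uses an edge of type 2 or 3, according to which module comes first. This event has probability at least $\delta n^{-O(1)}$, so (1) is strict by that amount.

**Condition (H3).** Let $S\in\mathcal A_j$, and set
$$\chi_i(S)=\mathbf 1\{A_{j,2i}\in S\}-\mathbf 1\{A_{j,2i-1}\in S\}.$$
In a stage $j'\ne j$, each node has the same mean as its twin, so $\mathbb Ef_{j',i}=0$. In the BLM variants, $\mathbb Eg_{j,l}=\mu_j\mathbf 1\{A_{j,l}\in S\}$.

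In the continuous variant, all $B'_{j,l}$ have the same value $z$, by symmetry. If $A_{j,l}\in S$, then $g_{j,l}=(1-\delta)z+\delta M$. If $B_{j,l}\in S$, then $g_{j,l}=(1-\delta)z$. So, with certainty,
$$f_{j,i}=\delta M\chi_i(S),\qquad f_{j',i}=0\quad(j'\ne j),\tag{4}$$
where $\mathbb EM=\eta$.

In every variant, therefore, $\mathbb Ef_{j,i}=\mu_j\chi_i(S)$. No node of $S$ is a descendant of a reader of this module, so $q_S=q$ on these readers. The perturbation changes $q_S$ by at most $n^{O(1)}\|\beta\|_\infty$. Now (H3) follows from (2) and the definition of $\Gamma_j$.

**Condition (H4) for the BLM variants.** The information about $\beta_{j,i}$ is
$$\Gamma_j^{-2}\sum_u\mathbb E\big[f_{j,i}^2/(p_u(1-p_u))\big].$$

Suppose first that $S$ is regular and not in $\mathcal A_j$. Unless a coin is used, $A_{j,l}$ and its twin can differ only if $B_{j,l}$ and its twin differ. The latter has probability $O^*(\delta)$. Given it, the former still has probability $O^*(\delta)$. Thus $\Pr(f_{j,i}\ne0)=O^*(\delta^2)$, and by (3) the information is $O^*(\delta)\le1/J$.

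Now let $S\in\mathcal A_j$. Coins are used with probability $O^*(\delta^2)$ and contribute $O^*(\delta)$ by (3). If no coin is used, the heavy nodes of the chosen gate have $Z=0$ and its light nodes have $Z=1$. Then $p_u(1-p_u)\ge n^{-O(1)}$. We may therefore compute in the skeleton, with error $O^*(\delta)$. In the star and hidden variants, $p_u(1-p_u)$ and $\Gamma_j$ are bounded below by constants, so $I=O(1)$.

In the binary variant, let $p_t$ be the conditional mean at level $t$. Then $2wp_1=8$ and
$$2wp_{t+1}=8+(1-2a)\,\mathrm{Bin}(2w,p_t).$$
For $\varphi_t(s)=\mathbb Ee^{-2swp_t}$ this gives
$$\varphi_{t+1}(s)\le e^{-8s}\varphi_t\big(1-e^{-(1-2a)s}\big).$$
We have $1-e^{-y}\ge y/(1+y)$ and $(1-2a)^L\ge1/2$. So for $i\le L$, the $i$-th iterate of the argument is at least $\frac12(1/s+i)^{-1}$. Consequently
$$\varphi_t(s)\le\exp\Big(-4\sum_{i=0}^{t-1}\frac1{1/s+i}\Big)\le(1+st)^{-4}.$$
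Integrating over $s>0$ gives $\mathbb E[1/p_t]\le2w/(3t)$. The same bound holds for $1-p_t$, which obeys the same recursion from a larger start. Summing over the readers gives $O(w^2)$. Since $\Gamma_j=\Omega(L)$, we obtain $I=O(w^2/L^2)=O(K^2/w^2)$.

**Condition (H4) for the continuous variant.** By (4), there is no information about $\beta_{j,i}$ from a regular action $S$ unless $S\in\mathcal A_j$, $\chi_i(S)\ne0$ and $M>0$.

We first bound $\Pr(M>0)$. Trace the copies back from the generator's top level, and let $a_t$ be the expected number of distinct ancestors after $t$ levels. By Jensen's inequality,
$$a_{t+1}\le w\big(1-(1-1/w)^{a_t}\big)\le w\big(1-e^{-a_t/(w-1)}\big).$$
Using $1-e^{-y}\le2y/(2+y)$, we get $1/a_{t+1}\ge(1-1/w)/a_t+1/(2w)$. Hence $a_w\le4$ and $\Pr(M>0)\le8\eta$.

Condition on a value $M\in(0,\frac12]$. By (4), only the segment for stage $j$ is noisy. Let $p_1,\dots,p_w$ be the conditional means of its levels in topological order. Then $p_1\ge M/2$ and $1-p_1\ge1/4$. Moreover,
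$$p_{t+1}\ge(1-O^*(\delta))\,p_t(1+y_t),$$
where $y_t$ is $(1-p_t)/2$ times the average of $w$ independent signs. For $|y|\le1/2$ we have $(1+y)^{-2}\le1-2y+8y^2$. So $\mathbb E[p_t^{-2}\mid M]$ grows by a factor of at most $1+3/w$ per level. The same holds for $1-p_t$. Therefore
$$\mathbb E\big[(p_t(1-p_t))^{-2}\mid M\big]=O(M^{-2}).$$
There are $w^2$ readers, and $\Gamma_j=\Omega(\delta\eta w)$. The information is
$$O\big(w^2\delta^2\Pr(M>0)/\Gamma_j^2\big)=O(1/\eta)=O(K/w).\qquad∎$$

## B Proofs for the Algorithm (Section 5)

### B.1 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $S^+=S\cup\{u\}$. If $|S^+|\le K$, the claim follows from (1). Otherwise, for $v\in S^+$, the quantity $\ell(S^+\setminus\{v\})-\ell(S^+)$ is the probability that the walk fails and meets $S^+$ exactly in $v$. These events are disjoint, so one has probability at most $1/K$. Thus $\ell(S^+)$ is at least the optimal loss minus $1/K$. Apply (1). ∎

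We use a classical moment inequality (see Garsia 1973).

**Lemma 5.** *Let $F=\sum_iF_i$, where the $F_i\ge0$ are adapted and $\mathbb E[\sum_{j\ge i}F_j\mid\mathcal F_i]\le b$ for all $i$. For every random variable $\zeta\in[0,1]$ and every $y\ge0$,*
$$\mathbb E[\zeta F]\le2b\,(y\,\mathbb E\zeta+2e^{-y}).$$

*Proof.* Bound $F^r$ by $r!$ times the sum over nondecreasing index sequences, and condition repeatedly. This gives $\mathbb EF^r\le r!\,b^r$, so $\mathbb Ee^{F/(2b)}\le2$. Now use $x\le y+e^{x-y}$ with $x=F/(2b)$. ∎

*Proof of Lemma 4.* Number the nodes topologically with $Y$ last. Under $do(S)$, put $F_u=q(u)p_u$ for $u\in S$, $F_Y=Z_Y$, and $F_u=0$ otherwise. Since $q(v)=\sum_uq(u)P(u,v)$ for $v\ne Y$, we have for $0\le i<n$
$$\sum_{u>i}F_u=\sum_{u>i}q(u)\Big(k(u)+\sum_{v\le i}P(u,v)Z_v\Big)+\sum_{u>i,\ u\notin S}q(u)\varepsilon_u .$$
The first sum on the right is at most $1$, because the walk leaves $\{u>i\}$ only once. Each $F_u$ is at most $1$, so Lemma 5 applies with $b=2$.

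Taking $i=0$ gives $F-\mathbb EF=\sum_{u\notin S}q(u)\varepsilon_u$. By (2), and Lemma 5 with $y=\log(2K)$,
$$\sum_uG_S(v,u)q(u)\nu_S(u)=\mathrm{Cov}(Z_v,F)\le\mathbb E[Z_vF]\le4\big(h_S(v)\log(2K)+1/K\big).$$
Let $t\ge1/K$. Split the walk from any node $v$ at its first visit to $\{u:h_S(u)\le t\}$. The last bound gives
$$\sum_{u:\ h_S(u)\le t}G_S(v,u)q(u)\nu_S(u)=O(t\log(2K)).\tag{5}$$

Now consider $u\ne Y$ with $q(u)\ge\rho$. Assign it to the smallest $t\in\{1/K,2/K,4/K,\dots\}$ with $h_S(u)\le t$. Then $q_S(u)\le4q(u)/(Kt\rho)$. This follows from Lemma 3 if $t>1/K$, and from $q_S\le q$ if $t=1/K$. By (5), each of the $O(\log(2K))$ classes contributes $O(\log(2K)/(K\rho))$. ∎

### B.2 Initialization and Pilot Step

Put $\gamma=T^{-1/5}$ and $\lambda=T^{-2}$. A quantity is *negligible* if it is at most $(n\log T)^{O(1)}T^{-1/10}$. By choosing $C$ in $T\ge n^C$, we make each such quantity smaller than any required fixed power of $1/n$.

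Every concentration bound below is used with failure probability at most $T^{-2}$ per batch of rounds. We assume that they all hold, which costs $O(1)$ regret. Only phases with $\Delta\ge T^{-1/2}/2$ can start.

**Initialization.** Let $\bar Z_S$ denote an empirical mean. The set $\mathcal C_0$ consists of the valid parameters $(k',P')$ on the graph with $\|h'_S-\bar Z_S\|_\infty\le\gamma/2$ whenever $|S|\le1$. It contains the truth by Hoeffding's inequality. Define $s(v)=\sqrt{\bar Z_\emptyset(v)+\gamma}$, so that $h\le s^2\le h+2\gamma$.

**Lemma 6.** *Every candidate satisfies $P's\le2s$ and $G'_Ss\le2ns$. For every $u$,*
$$\sum_v|P-P'|(u,v)\,h(v)\le8n\gamma,\tag{6}$$
*and $|k-k'|(u)+\sum_v|P-P'|(u,v)\,s(v)$ is negligible.*

*Proof.* We have $P'h'\le h'$. By Jensen's inequality, $(P')^js\le\sqrt{h'+3\gamma/2}\le2s$ for all $j$. This gives the first two bounds.

For $u\notin S$,
$$\langle b_u,x_S\rangle=\big((I-P')(h_S-h'_S)\big)(u),\tag{7}$$
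which has size at most $2\gamma$ when $|S|\le1$. Put $y=(P-P')(u,\cdot)G$. This row is supported on the proper ancestors of $u$. Since $h-h_{\{v\}}=G(\cdot,v)h(v)$, we get $|y(v)|h(v)\le4\gamma$.

Now $(P-P')(u,\cdot)=y(I-P)$ and $Ph\le h$, which give (6). Equation (7) with $S=\emptyset$ gives $|k-k'|(u)\le10n\gamma$. Finally, Cauchy–Schwarz and (6) give $\sum_v|P-P'|(u,v)s(v)=O(\sqrt{n\gamma})$. ∎

By (2), $\|h_S-h'_S\|_\infty$ is negligible for all actions and candidates. So the initial set $\mathcal A$ contains an optimal action, and its members have gap at most $1/K$ under every candidate.

**Pilot step.** Put $\tau=n\Delta$, and start with $\mathcal C=\mathcal C_0$ and an empty list $\mathcal B$. Write $\alpha=12n\tau\sqrt{|\mathcal B|+1}$. While two members of $\mathcal C$ disagree by more than $2\alpha s(v)$ on $h_S(v)$ for some $S\in\mathcal A$ and some $v$, do the following:

1. Append $S$ to $\mathcal B$ and play it $\lceil C\log T/\tau^2\rceil$ times.
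2. Keep only the candidates with $|h'_S-\bar Z_S|\le\tau s$.

Then return any remaining candidate. The truth always remains, by Bernstein's inequality and $\tau\le\sqrt\gamma$.

**Lemma 7.** *The pilot step takes $O(\log^2T/\Delta^2)$ rounds. Its output satisfies $|\hat h_S-h_S|\le O(n^3\Delta\sqrt{\log T})\,s$ for all $S\in\mathcal A$.*

*Proof.* Let $\Sigma_u=\lambda I+\sum_{S\in\mathcal B,\,u\notin S}x_Sx_S^\top$. For a remaining candidate, (7) and Lemma 6 give $|\langle b_u,x_S\rangle|\le6\tau s(u)$ for each term of this sum. So $\|b_u\|_{\Sigma_u}\le6\tau s(u)\sqrt{|\mathcal B|+1}$.

If $\|x_S\|_{\Sigma_u^{-1}}\le1$ for all $u\notin S$, then (2) and Lemma 6 give $|h'_S-h_S|\le\alpha s$. Hence every appended action doubles some $\det\Sigma_u$. As $\lambda^{n+1}\le\det\Sigma_u\le(\lambda+T)^{n+1}$, we get $|\mathcal B|=O(n^2\log T)$. Both claims follow. ∎

### B.3 The Design

Let $\rho=D^{-1/2}$ if $D\le K^2$, and $\rho=0$ otherwise. Call $u\ne Y$ *busy* if $\hat q(u)\ge\rho$. All other nodes, including $Y$, are *quiet*. Put $\phi_S=(1,\hat h_S)$. Let $\phi_{S,u}$ be its restriction to the constant coordinate and $Pa(u)$. We first define coefficients for an arbitrary distribution $\pi$ on $\mathcal A$.

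**Quiet nodes.** Put $m_{S,u}=\hat h_S(u)+1/K$, which is at least $\nu_S(u)$. Define
$$M_u=\lambda I+\sum_{S\not\ni u}\pi(S)\frac{\phi_{S,u}\phi_{S,u}^\top}{m_{S,u}},\qquad c_u(S,S')=\hat q_S(u)\,\mathbf 1\{u\notin S'\}\,\frac{\phi_{S,u}^\top M_u^{-1}\phi_{S',u}}{m_{S',u}},$$
and let $d_1(S)=\sum_{u\text{ quiet}}\hat q_S(u)^2\|\phi_{S,u}\|^2_{M_u^{-1}}$. Lemma 3, applied to the pilot model, gives $\hat q_S(u)^2m_{S,u}\le3\rho/K$ for quiet $u\ne Y$. Taking traces,
$$\sum_S\pi(S)d_1(S)\le D_1:=(D+1)(2+3n\rho/K).$$

**Busy nodes.** Let $\omega$ be the walk from $Y$ in the pilot model. Let $\omega_S$ be its initial segment before it meets $S$. For fixed $\omega$ these segments are nested. Define
$$M_{\omega,S}=\lambda I+\sum_{S':\ \omega_{S'}\supseteq\omega_S}\pi(S')\phi_{S'}\phi_{S'}^\top,\qquad a_\omega(S,S')=\mathbf 1\{\omega_{S'}\supseteq\omega_S\}\,\phi_S^\top M_{\omega,S}^{-1}\phi_{S'},$$
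$$c_u(S,S')=\mathbb E_\omega\big[a_\omega(S,S')\mathbf 1\{u\in\omega_S\}\big],\qquad d_2(S)=\mathbb E_\omega\|\phi_S\|^2_{M_{\omega,S}^{-1}}.$$
Group the actions by the length of $\omega_S$, and apply $\mathrm{tr}(A^{-1}(A-B))\le\log\det A-\log\det B$ to consecutive matrices. The sum telescopes:
$$\sum_S\pi(S)d_2(S)\le D_2:=(n+1)\log(1+1/\lambda).$$

**Choice of $\pi$.** The function $d_1(S)/D_1+d_2(S)/D_2$ is continuous in $\pi$, and its $\pi$-average is at most $2$. By Kakutani's fixed point theorem, some $\pi$ is supported on the maximizers of its own function. For this $\pi$, we have $d_1(S)\le2D_1$ and $d_2(S)\le2D_2$ for all $S\in\mathcal A$.

**Lemma 8.** *Fix $S\in\mathcal A$, let $S'\sim\pi$, and write $c_u=c_u(S,S')$. Then $c_u=0$ for $u\in S'$, and*

- *(a) $\mathbb Ec_u^2\le n^{O(1)}\log T$;*
- *(b) $\|\hat q_S(u)\phi_{S,u}-\mathbb E[c_u\phi_{S',u}]\|\le n^{O(1)}\sqrt{\lambda\log T}$;*
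- *(c) $\mathbb E\sum_uc_u^2\nu_{S'}(u)\le V$.*

*Proof.* The support claim follows from the definitions. They also give $\mathbb E\sum_{u\text{ quiet}}c_u^2m_{S',u}\le d_1(S)$ and $\mathbb Ea_\omega^2\le d_2(S)$. This proves (a), and it bounds the quiet part of (c) by $2D_1$.

The vector in (b) is $\lambda\hat q_S(u)M_u^{-1}\phi_{S,u}$ for quiet $u$. For busy $u$ it is a restriction of $\lambda\mathbb E_\omega[\mathbf 1\{u\in\omega_S\}M_{\omega,S}^{-1}\phi_S]$. These have norms at most $\sqrt{\lambda d_1(S)}$ and $\sqrt{\lambda d_2(S)}$.

It remains to bound the busy part of (c). Fix $S'$. By Cauchy–Schwarz,
$$c_u^2\le\hat q_{S'}(u)\,\mathbb E_\omega\big[a_\omega^2\mathbf 1\{u\in\omega_{S'}\}\big].$$
Hence
$$\sum_{u\text{ busy}}c_u^2\nu_{S'}(u)\le\mathbb E_\omega[a_\omega^2F],\qquad F=\sum_{u\in\omega_{S'},\ u\text{ busy}}\hat q_{S'}(u)\nu_{S'}(u).$$
By the Markov property of the walk, Lemma 5 applies to $F$ with
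$$b=\max_v\sum_{u\text{ busy}}\hat G_{S'}(v,u)\,\hat q_{S'}(u)\,\nu_{S'}(u).$$

Nodes with $h(u)<\sqrt\gamma$ contribute negligibly to $b$. For the others, use $\hat G_{S'}-G_{S'}=\hat G_{S'}(\hat P-P)G_{S'}$ and $G_{S'}(v,u)h(u)\le h(v)$. With (6), these give $|\hat G_{S'}-G_{S'}|(v,u)\le8n^2\sqrt\gamma$. The same holds with $\emptyset$ in place of $S'$.

So we may remove the hats at negligible cost, and the remaining busy nodes have $q(u)\ge\rho/2$. If $\rho>0$, Lemma 4 bounds the sum. If $\rho=0$, the sum is at most $\mathrm{Cov}(Z_v,Z_Y)\le1$ by (2). In both cases,
$$b=O\big(\min\{1,\sqrt D/K\}\log^2(2K)\big).$$

Finally, $|a_\omega|\le A:=(n+1)/\lambda$. Lemma 5 with $\zeta=a_\omega^2/A^2$ and $y=\log A^2$ gives $\mathbb E_\omega[a_\omega^2F]\le2b(y\,\mathbb E_\omega a_\omega^2+2)$. Averaging over $S'$ bounds the busy part by $O(bn\log^2T)$. Together with $2D_1$, this is at most $V$. ∎

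### B.4 Proof of Theorem 2

Fix a phase and an action $S\in\mathcal A$, and let $b_u$ refer to the pilot model. For $u\notin S'$,
$$(Z-\hat k-\hat PZ)(u)=\varepsilon_u+\langle b_u,(1,Z)\rangle .$$
By (2),
$$\ell(S)-\hat\ell(S)-\mathbb EW_S=\sum_u\big\langle b_u,\ \hat q_S(u)x_S-\mathbb E[c_ux_{S'}]\big\rangle .$$
Replace each $x$ on the right by the corresponding $\phi$. By Lemmas 6, 7 and 8(a), this changes the sum by a negligible multiple of $\Delta$. What remains is also a negligible multiple of $\Delta$, by Lemma 8(b). So the bias is at most $\Delta/2$.

The $\varepsilon_u$ are orthogonal, so $\mathbb E(\sum_uc_u\varepsilon_u)^2\le V$ by Lemma 8(c). Since $\mathbb EZ_v^2\le s(v)^2$, Lemmas 6 and 8(a) show that the rest of $W_S$ has negligible second moment. Thus $\mathrm{Var}(W_S)=O(V)$.

From $N\ge8\log(1/\delta')$ independent samples of variance $O(V)$, the median of means has error $O(\sqrt{V\log(1/\delta')/N})$ with probability at least $1-\delta'$ (Lugosi and Mendelson 2019). There are at most $n^K$ actions, so we take $\delta'=n^{-K}T^{-2}$. Then $|\tilde\ell(S)-\ell(S)|\le\Delta$ for all $S\in\mathcal A$.

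An optimal action is therefore never removed. In each phase after the first, all active actions have gap at most $8\Delta$. The initialization and the first phase take $(n\log T)^{O(1)}T^{2/5}=O(\sqrt T)$ rounds. Including its pilot step, a phase lasts $O(VK\log T/\Delta^2)$ rounds. For any $\Delta_0>0$, the regret is thus
$$O\Big(\sqrt T+\Delta_0T+\frac{VK\log T}{\Delta_0}\Big).$$
Taking $\Delta_0=\sqrt{VK\log T/T}$ gives $O(\sqrt{VKT\log T})$, which is the stated bound. ∎
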